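# Parity Bias and the Representational Power of Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montúfar showed that $2^{n-1}$ factorizing mixture components are necessary and sufficient to approximate every distribution on $\{0,1\}^n$, and that distributions supported on a parity class admit only atoms as components. We derive both the lower bound and the statement on atoms from a single inequality with a one-line proof: under a factorizing distribution, the probabilities of even and odd parity differ by at most the probability of a most likely state. The argument uses no description of support sets, no compactness and no analysis of local maxima. It also gives an explicit approximation error, and a proof by hand that an RBM with three visible and two hidden units is not a universal approximator.

## 1 Introduction

The main result of [1], Theorems 4 and 5 there, determines how many factorizing distributions a mixture needs in order to approximate all distributions of $n$ binary variables. The answer is $2^{n-1}$. Sufficiency follows by conditioning on all variables but one, so the content lies in the lower bound. In this note we give a simpler proof of that bound. Lemma 1 and Theorems 2 and 3 below prove the full result and depend on no cited statement.

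### 1.1 Mixture Models

Let $n\ge1$. A distribution $f$ on $\{0,1\}^n$ is *factorizing* if $f(x)=f^1(x_1)\cdots f^n(x_n)$ for distributions $f^i$ on $\{0,1\}$, which may have zeros. A *peak* of $f$ is a state $y$ in which each $y_i$ maximizes $f^i$, with ties broken arbitrarily. An *atom* is a distribution $\delta_y$ with all its mass on one state. We write

$$\mathrm{Mixt}^m:=\Big\{\sum_{j=1}^m\alpha_jf_j \;:\; \alpha_j\ge0,\ \sum_j\alpha_j=1,\ f_j\text{ factorizing}\Big\}.$$

Let $Z_+$ and $Z_-$ be the sets of states with an even and an odd number of ones. They are the two color classes of the $n$-cube, and each has $2^{n-1}$ elements. The *parity bias* of a distribution $p$ is

$$\beta(p):=p(Z_+)-p(Z_-)=\sum_x(-1)^{x_1+\dots+x_n}\,p(x).$$

### 1.2 Earlier proofs of the lower bound

We know of two proofs, both already short.

The proof in [1, 2] uses *support sets*. The support of a factorizing distribution is a face of the cube, and a face with more than one vertex contains an edge. No edge lies in $Z_+$, so a component supported there is an atom. To pass from representation to approximation one needs in addition that $\mathrm{Mixt}^m$ is closed, which is a compactness argument.

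The proof of Montúfar and Morton [3, Section 3.3] uses *strong modes*, states that are more likely than all their Hamming neighbors together. A factorizing distribution has at most one strict local maximum, and each strong mode of a mixture is a strict local maximum of some component. Distributions near the uniform distribution on $Z_+$ have $2^{n-1}$ strong modes, which gives the count. That the components must be atoms takes a further argument.

### 1.3 Idea for bounding the number of mixture components

Both proofs examine the neighbors of each even state. We look only at the number $\beta(p)$, which is linear under mixing and multiplicative over independent variables.

For two independent bits that equal $0$ with probabilities $a,b\ge\frac12$, the bias is $(2a-1)(2b-1)$. This is at most $ab$, the probability of the peak. The same holds for any number of bits, so each component contributes at most the mass of one state to the bias. A distribution with support $Z_+$ has bias $1$, and it takes $2^{n-1}$ of its states to collect mass $1$.

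The ingredients are standard. The product formula for the bias is known as the piling-up lemma [4]. Testing each term of a nonnegative decomposition against a signed function is the hyperplane separation method, which Rothvoss [5, Lemma 5] attributes to Fiorini; see [6, 7] for bounds of this kind for tensors. Our contribution is the observation that parity, used as the test function, gives the exact number of components and forces them to be atoms. We have not seen this proof in the literature.

## 2 Upper bound on the parity bias

**Lemma 1.** *Let $p=\sum_{j=1}^m\alpha_jf_j\in\mathrm{Mixt}^m$, let $y^j$ be a peak of $f_j$, and put $S=\{y^1,\dots,y^m\}$. Then*

$$|\beta(p)|\;\le\;\sum_j\alpha_jf_j(y^j)\;\le\;p(S).\tag{1}$$

*Proof.* By the distributive law, and since $|a-b|\le\max\{a,b\}$ for $a,b\ge0$,

$$|\beta(f_j)|=\prod_i\big|f_j^i(0)-f_j^i(1)\big|\;\le\;\prod_i\max\{f_j^i(0),f_j^i(1)\}=f_j(y^j)\;\le\;f_j(S).\tag{2}$$

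Multiply by $\alpha_j$, sum over $j$ and use the triangle inequality. □

## 3 Sufficient and necessary number of mixture components

The upper bound is the construction of [1, 2], written as a formula.

**Theorem 2.** (Sufficient number of components, Theorem 4 in [1]) *Every distribution on $\{0,1\}^n$ belongs to $\mathrm{Mixt}^{2^{n-1}}$.*

*Proof.* Let $X$ have distribution $p$. For $a\in\{0,1\}^{n-1}$ let $\alpha_a$ be the probability that $(X_1,\dots,X_{n-1})=a$. Let $g_a$ be the distribution of $X_n$ given this event, chosen arbitrarily if $\alpha_a=0$. Then

$$p(x)=\sum_a\alpha_a\,\delta_{a_1}(x_1)\cdots\delta_{a_{n-1}}(x_{n-1})\,g_a(x_n).\qquad\square$$

**Theorem 3.** (Necessary number of components, Theorem 5 in [1]) *Let $q$ be any distribution with support $Z_+$ or $Z_-$.*

1. *If $\mathrm{Mixt}^m$ approximates $q$ arbitrarily well, then $m\ge2^{n-1}$.*
2. *In every representation of $q$ as a mixture of factorizing distributions, all components of positive weight are atoms.*

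*Proof.* We have $|\beta(q)|=1$.

1. By (1), every $p\in\mathrm{Mixt}^m$ satisfies $|\beta(p)|\le\max_{|S|\le m}p(S)$. Both sides are continuous in $p$, so $q$ satisfies the same inequality. Thus at most $m$ states carry all the mass of $q$, and $m\ge2^{n-1}$.
2. If $q=\sum_j\alpha_jf_j$, then (1) gives $1\le\sum_j\alpha_jf_j(y^j)$. Hence $f_j(y^j)=1$ whenever $\alpha_j>0$. □

This completes the proof of the main result. Two further assertions of [1] follow at once. Since $q$ is a limit of strictly positive distributions, $2^{n-1}$ components are needed even if only strictly positive distributions are to be represented. By the second item, $q=\sum_xq(x)\delta_x$ is the only representation of $q$, up to repeated components and components of weight zero.

Lemma 1 also applies where support sets and strong modes give no information. Let $n\ge3$, and let $p$ equal $3/2^{n+1}$ on $Z_+$ and $1/2^{n+1}$ on $Z_-$. This distribution has full support and no strong mode. Yet $\beta(p)=\frac12$, so by (1) it needs at least $2^n/3$ components. On the other hand, the methods of [2, 3] cover non-binary variables and arbitrary codes of minimum distance two, which Lemma 1 does not.

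## 4 Test of universal approximation for RBM's

In [1] distributions with support $Z_+$ serve as a test for Restricted Boltzmann Machines (RBM's). Keeping track of the sign in (2) makes this test quantitative. Let $u$ be the uniform distribution on $Z_+$, and let $d(p,u)=\max_A|p(A)-u(A)|$ be the total variation distance.

**Proposition 4.** (Approximation error) *In the setting of Lemma 1, let $k=|S\cap Z_+|$. Then*

$$d(p,u)\;\ge\;\frac12-\frac{k}{2^n}\;\ge\;\frac12-\frac{m}{2^n}.$$

*Proof.* The factor $f_j^i(0)-f_j^i(1)$ is nonnegative if $y^j_i=0$ and nonpositive if $y^j_i=1$. So $\beta(f_j)\le0$ if $y^j\in Z_-$. If $y^j\in Z_+$, then $\beta(f_j)\le f_j(y^j)$ by (2). In both cases $\beta(f_j)\le f_j(S\cap Z_+)$, and averaging over $j$ gives

$$p(Z_+)-p(Z_-)\le p(S\cap Z_+).$$

With $T=Z_+\setminus S$ this reads $p(T)\le p(Z_-)$. Writing $d=d(p,u)$ and using $u(Z_-)=0$, we get

$$1-\frac{k}{2^{n-1}}=u(T)\le p(T)+d\le p(Z_-)+d\le2d.\qquad\square$$

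An RBM has joint distribution $p(v,h)\propto\exp(hWv+Bv+Ch)$ on binary visible states $v$ and hidden states $h$. Its visible marginal $p_V$ is a mixture of the factorizing distributions $p(\cdot\,|h)$. Put $\ell_i(h)=(hW+B)_i$. A peak $y^h$ of $p(\cdot\,|h)$ is obtained by setting $y_i^h=1$ exactly when $\ell_i(h)>0$.

The RBM with three visible and two hidden units has $11$ parameters, more than the dimension $2^3-1$ of the probability simplex. Its failure to be a universal approximator was reported in [1] on the basis of a linear programming computation. Montúfar and Morton proved it by studying the sign patterns of the $\ell_i$ (see [3] and [8, Proposition 12]), and the model is described completely in [9]. We combine their sign-pattern idea with Proposition 4.

**Corollary 5.** (Enough parameters do not imply universality) *Every visible distribution of an RBM with three visible and two hidden units satisfies $d(p_V,u)\ge\frac18$.*

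*Proof.* By Proposition 4 it suffices to show that the four peaks $y^h$ cannot be the four even states $000,011,101,110$. Suppose they are. Then $y^{00}$ and $y^{11}$ agree in some coordinate $i$. Each value occurs in coordinate $i$ for exactly two even states, so $y^{01}$ and $y^{10}$ both take the opposite value there. Since $\ell_i$ is affine,

$$\ell_i(00)+\ell_i(11)=\ell_i(01)+\ell_i(10).$$

One side is a sum of two positive numbers and the other a sum of two nonpositive numbers, a contradiction. □

## 5 Conclusion

The parity bias of a mixture of $m$ factorizing distributions is at most the mass of its $m$ most likely states. The one-line estimate behind this fact gives the sharp bound $2^{n-1}$, for representation and approximation alike, and shows that distributions on a parity class decompose only into atoms.

The estimate holds for arbitrary mixture weights, so it makes no use of the constraints that an RBM places on them. Good lower bounds on the size of large universal RBM's will have to take those constraints into account.
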